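# Exponentially Large Global Minimizers of the Minimax Concave Penalty Model for Motion Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract** The image restoration model with the minimax concave penalty (MCP) has a global minimizer although its cost functional need not be coercive. We ask how large this minimizer can be. Consider periodic $M\times N$ images and a horizontal motion blur of length $\ell\ge3$, where $M$ is a sufficiently large multiple of $\ell$. For any fixed model parameters we construct an image, with a large contrast independent of $M$ and $N$, whose blurred version has only global minimizers of size at least a constant times $(\ell-1)^{N/2}$. This persists under all noise below a fixed level in the maximum norm. Some minimizer is always bounded by $\ell^N$ times a polynomial factor, so for square images the exponent has the right order. In contrast, for the same blur and every unbounded concave penalty, bounded data give minimizers that are bounded independently of the image size.

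**Keywords** Nonconvex model · Image restoration · Minimax concave penalty · Coercivity · Lower bound

## 1 Introduction

Image restoration asks for an image $u^0\in\mathbb R^{M\times N}$ given an observation

$$f=Au^0+\eta,$$

where $A$ is a linear operator and $\eta$ is noise. A standard approach is to minimize

$$F(u)=\frac\mu2\|Au-f\|_F^2+\Phi(\nabla u),\qquad \Phi(\nabla u)=\sum_{i,j}\phi\big(|(\nabla u)_{i,j}|\big).\tag{1}$$

The choice $\phi(t)=t$ gives the total variation (TV) model [9]. Penalties that become constant for large $t$, such as SCAD [4] and MCP [14], avoid the shrinkage of high edges. They also make $F$ noncoercive when $A$ is singular.

You, Jiao, Lu and Zeng [13] studied the MCP model with a general transform $W$ in place of $\nabla$. They proved that a global minimizer exists if $\ker A\cap\ker W=\{0\}$, and their theorem treats coercive and noncoercive penalties alike. Related existence results are known for truncated and Potts penalties [6, 10, 12]. In continuous models existence is more delicate and can fail [5, 10].

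Less is known about the size of the minimizers. The bound in [13, Lemma 1] contains a supremum of norms of pseudoinverses, which is not estimated. Nikolova's bounds on $Au$ and on the residual [7] do not control the component of $u$ in $\ker A$. Error bounds for concave regularization [15] need restricted invertibility assumptions, and the results of [2] concern continuous TV. Specially designed $0$–$1$ matrices can have huge inverses [1], but a motion blur of length $\ell\mid M$ is only mildly ill-conditioned: its pseudoinverse has norm at most $M/2$. One might therefore expect a polynomial bound for the minimizers. We show that none exists. To our knowledge, no superpolynomial lower bound was known for such a blur.

First, we prove that for a horizontal motion blur and any unbounded concave penalty, bounded data give global minimizers that are bounded independently of $M$ and $N$ (Theorem 1). The penalty may grow arbitrarily slowly.

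Second, for penalties that become constant and a blur length $\ell\mid M$, we make the existence theorem quantitative. Some minimizer is bounded by $\ell^N$ times a polynomial factor, and by a polynomial if $\ell=2$ (Theorem 2).

Last, we show that exponential growth occurs for every $\ell\ge3$ when $M$ is a large multiple of $\ell$ (Theorem 3). This is the main result. It covers MCP, SCAD, capped-$L_1$ and $L_0$ with any fixed parameters. The contrast of the true image must exceed a constant, and the noise must lie below another constant. Both are independent of the image size. Thus coercivity can be dropped from the existence theorem, but only at an exponential price.

Section 2 describes the model and proves the upper bounds. Section 3 proves the lower bound. Section 4 treats other blurs and penalties, for which the contrast may depend on the image size.

## 2 MCP-Penalized Model

### 2.1 Model Settings

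Pixels are indexed by $(i,j)\in\mathbb Z_M\times\mathbb Z_N$, where $i$ is the column and $j$ is the row, counted upwards. As in [13],

$$(\nabla u)_{i,j}=\big((\nabla_xu)_{i,j},(\nabla_yu)_{i,j}\big)=(u_{i+1,j}-u_{i,j},\ u_{i,j+1}-u_{i,j}),$$

and $|\cdot|$ is the Euclidean norm. We call the three pixels in this formula the *cell* $(i,j)$. The largest modulus of an entry of $u$ is $\|u\|_\infty$.

The motion blur of length $\ell$, $2\le\ell\le M$, is

$$(Hu)_{i,j}=(H_\ell u)_{i,j}=\frac1\ell\sum_{t=0}^{\ell-1}u_{i+t,j}.$$

It satisfies

$$u_{i+\ell,j}-u_{i,j}=\ell\,(\nabla_xHu)_{i,j}.\tag{2}$$

If $\ell\mid M$, its kernel consists of the images whose rows are $\ell$-periodic with zero mean. Since $H$ preserves constants, the condition $\ker H\cap\ker\nabla=\{0\}$ of [13] holds.

Throughout, $\mu>0$ and $\phi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, with $\phi(0)=0$. Such a function is subadditive, lower semicontinuous and positive on $(0,\infty)$. We call it *saturating* if, for some $D>0$,

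$$\phi(t)=\phi_\infty\quad\text{for all }t\ge D.$$

The MCP function $\phi(t)=\int_0^t(\alpha-s/\beta)_+\,ds$ is saturating with $D=\alpha\beta$ and $\phi_\infty=\alpha^2\beta/2$. SCAD, capped-$L_1$ and $L_0$ are saturating too. The remaining examples in [13], the bridge and logistic penalties, are unbounded.

### 2.2 Size of a Global Minimizer

We treat the coercive case first.

**Theorem 1** *Let $\phi$ be unbounded, $A=H_\ell$ and $\|f\|_\infty\le\Lambda$. Every global minimizer of (1) satisfies $\|u\|_\infty\le C$, where $C$ depends only on $\ell,\mu,\phi$ and $\Lambda$.*

*Proof* We use a form of the hole-filling technique [11]. Constants depend only on $\ell,\mu,\phi,\Lambda$. Put

$$e_{i,j}=\frac\mu2(Hu-f)_{i,j}^2+\phi(|(\nabla u)_{i,j}|).$$

We have $|u_{i,j}|\le\Lambda+|(Hu-f)_{i,j}|+\sum_{t=0}^{\ell-2}|(\nabla u)_{i+t,j}|$. Subadditivity and $\phi(t)\le\phi(1)(1+t^2)$ give

$$\phi(|u_{i,j}|)\le C\Big(1+\sum_{t=0}^{\ell-1}e_{i+t,j}\Big).\tag{3}$$

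Let $U=\|u\|_\infty=|u_{i_0,j_0}|$. We may assume $U\ge\ell$. Set $L=\min\{\lceil U\rceil,M\}$, so that $\ell\le L\le2U$. Let $I$ be any set of $L$ consecutive columns, and let $I'$ contain the columns within distance $3L$ of $I$. Write $E_j(I)=\sum_{i\in I}e_{i,j}$, and let $d(j)$ be the cyclic distance from $j$ to $j_0$.

The cutoff $\chi_i=\min\{1,\operatorname{dist}(i,I)/L\}$ satisfies $U|\chi_{i+1}-\chi_i|\le1$, because either $L\ge U$ or $\chi\equiv0$. Given $n\ge0$, define $u'=\chi u$ on the band $d(j)\le n$ and $u'=u$ elsewhere. Denote its energy density by $e'$. On cells contained in the band,

$$|Hu'-f|\le\chi|Hu-f|+C,\qquad |\nabla u'|\le\chi|\nabla u|+1.$$

For $0<\theta\le1/2$, these cells satisfy $e'\le(1+\theta)e+C_\theta$, and those in the columns $I$ satisfy $e'\le C_\theta$. On cells that cross the boundary of the band, $|\nabla u'|\le4|u|+2|\nabla u|$, so $e'$ is at most a constant times the right side of (3). Only columns within distance $2L$ of $I$ are affected. Hence $F(u)\le F(u')$ yields

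$$\sum_{d(j)\le n}E_j(I)\le\theta\sum_{d(j)\le n}E_j(I')+C\sum_{d(j)\in\{n,n+1\}}E_j(I')+C_\theta(n+1)L.$$

Multiply by $\theta(1-\theta)^n$ and sum over $n\ge0$. For $\mathcal E(I)=\sum_j(1-\theta)^{d(j)}E_j(I)$ we obtain

$$\mathcal E(I)\le C\theta\,\mathcal E(I')+C_\theta L.$$

Seven translates of $I$ cover $I'$. Taking the maximum over $I$ and fixing a small $\theta$, we conclude that $E_{j_0}(I)\le CL$ for every $I$.

Now take $I=\{i_0,\dots,i_0+L-1\}$. Then $\sum_{i\in I}(Hu)_{i,j_0}^2\le CL$. By (2) and the Cauchy–Schwarz inequality,

$$|u_{i_0+n\ell,j_0}-u_{i_0,j_0}|\le C\sqrt{nL}\le U/2\qquad(0\le n\le cL)$$

for a sufficiently small constant $c\le1/(2\ell)$. Summing (3) over these pixels gives $cL\,\phi(U/2)\le CL$. Since $\phi$ is unbounded, this bounds $U$. □

For saturating penalties the set of minimizers may be unbounded, so we estimate one of them.

**Theorem 2** *Let $\phi$ be saturating, $\ell\mid M$, and $A=BH_\ell$ with $B$ invertible. Put $b=D+2M\|B^{-1}\|\,\|f\|_F$. Then (1) has a global minimizer with*

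$$\|u\|_\infty\le2N^2\ell^{N+1}b.$$

*If $\ell=2$, it has one with $\|u\|_\infty\le15N^2b$.*

*Proof* We quantify the replacement argument of [13, Lemma 1]. Suppose $F(u)\le F(0)$, so that $\|Au\|_F\le2\|f\|_F$. Write $u=u_\perp+k$ with $k\in\ker H$ and $u_\perp\perp\ker H$. The singular values of $H$ are $1$ and $|\sin(\pi\ell n/M)|/(\ell|\sin(\pi n/M)|)$ for $0<n<M$. The nonzero ones are at least $2/M$. Thus $\|u_\perp\|_F\le M\|B^{-1}\|\|f\|_F$.

Let $Y$ be the set of cells with $|\nabla u|<D$. On $Y$, both differences of $k$ have modulus at most $b$. Regard $k$ as a function on $\mathbb Z_\ell\times\mathbb Z_N$, and join the two pixels in each of these differences. On each component $a$ of the resulting graph we can write $k=k^0+x_a$, where $x_a$ is a constant and $\|k^0\|_\infty\le\ell Nb$.

The condition that all rows have zero sum is a consistent system $Gx=y$. Here $G$ has $N$ rows of nonnegative integers, each with sum $\ell$, and $\|y\|_\infty\le\ell^2Nb$. Replacing $x$ by any other solution gives an image $u'$ with $Au'=Au$ and $\nabla u'=\nabla u$ on $Y$. Outside $Y$ the penalty of $u$ is already maximal. Therefore $F(u')\le F(u)$.

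Take a nonsingular square submatrix of $G$ of maximal order, and set the unknowns outside its columns to zero. Its determinant is a nonzero integer. By Hadamard's inequality its cofactors have modulus at most $\ell^{N-1}$. We obtain a solution with $\|x\|_\infty\le N\ell^{N-1}\|y\|_\infty$, which gives the first bound for $u'$.

If $\ell=2$, the equations read $x_a+x_{a'}=y_j$, possibly with $a=a'$. In each connected part of this system, every unknown equals plus or minus one chosen unknown, up to $N\|y\|_\infty$. The chosen unknown is either free, and we set it to zero, or it is fixed by one further equation. Hence there is a solution with $\|x\|_\infty\le3N\|y\|_\infty$, which gives the second bound.

In both cases the infimum of $F$ equals its infimum over the stated compact set, where it is attained. □

## 3 Exponentially Large Minimizers

Our main result shows that the exponential factor in Theorem 2 cannot be removed.

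**Theorem 3** *For every $\ell\ge3$ there are constants $c,C>0$, depending only on $\ell$, with the following property. Let $\phi$ be saturating, $A=H_\ell$, $\ell\mid M$, $M\ge C$, $N\ge10$, and*

$$\Lambda\ge C\big(D+\sqrt{\phi_\infty/\mu}\big).$$

*There is an image $u^0$ with values in $[0,\Lambda]$ such that, whenever*

$$f=Au^0+\eta,\qquad\|\eta\|_\infty\le c\min\Big\{D,\frac{\phi_\infty}{\mu D}\Big\},\tag{4}$$

*every $u$ with $F(u)<\min F+c\,\phi_\infty M$, and in particular every global minimizer, satisfies*

$$\|u\|_\infty\ge\frac\Lambda4(\ell-1)^{\lfloor N/2\rfloor-2}.$$

For MCP with $\mu\beta\ge1$, it suffices that $\Lambda\ge2C\alpha\beta$ and $\|\eta\|_\infty\le c\alpha/(2\mu)$. Centred Gaussian noise with standard deviation at most $c\alpha/(4\mu\sqrt{\log MN})$ satisfies the latter condition with probability at least $1-2/(MN)$.

We first construct $u^0$. We then treat exact data by a counting lemma, and finally add the noise. In this section all constants, including those in $O(\cdot)$, depend only on $\ell$.

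### 3.1 Construction of the Image

Put $\lambda=\ell-1$. Fix an integer $q$ so large that

$$q\ge48\ell m_0,\qquad\text{where }m_0=1+\log_{3/2}(72q\ell^2).\tag{5}$$

Let $\ell\mid M$ and $M\ge q\ell$, and let $h$ be an integer with $3\le h\le N/2-2$.

The rows $0,\dots,N-2h-1$ form the *background*. For $1\le p\le h$, *layer* $p$ consists of the lower row $-2p$ and the upper row $-2p+1$. A pixel of layer $p$ in column $i$ has *offset* $(i-2p)\bmod\ell$. Pixels of offset $0$ are called *spikes*.

Define $k=1$ on the background. On layer $p$, let $k=(-\lambda)^p$ at the spikes and $k=(-\lambda)^{p-1}$ elsewhere. For $\ell=4$ the pattern begins as follows:

$$\begin{array}{l|rrrrrrrr}
j=0&1&1&1&1&1&1&1&1\\
j=-1,-2&1&1&-3&1&1&1&-3&1\\
j=-3,-4&9&-3&-3&-3&9&-3&-3&-3\\
j=-5,-6&9&9&-27&9&9&9&-27&9
\end{array}$$

Then $Hk=\mathbf 1_{\rm bg}$, the indicator of the background.

A *block* of layer $p$ consists of the $2\lambda$ pixels between two consecutive spike columns, together with its *cap*. The cap is the pixel just above the upper-row pixel of offset $\ell-2$. For $p\ge2$, the caps of layer $p$ are exactly the lower-row spikes of layer $p-1$. We partition the pixels into *regions*:

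- the background and the blocks of layer $1$ together form one region $R_0$;
- each block of the layers $2,\dots,h$ is a region;
- each remaining pixel is a region by itself.

The image $k$ is constant on every region.

A cell is *flat* if it lies in one region, and is a *jump cell* otherwise. All cells in the rows $0,\dots,N-2h-2$ are flat. In the lower rows and in row $-1$, the flat cells have offsets $1,\dots,\ell-2$. In the other upper rows they have offset $\ell-2$. There are no further flat cells. Each region is connected through its flat cells. Each jump cell in layer $p$ contains a sign change of $k$, and inspection gives

$$\lambda^{p-1}\le|\nabla k|\le2\ell\lambda^{p-1}\quad\text{on the jump cells of layer }p.\tag{6}$$

Divide the columns into consecutive *strips*, each of width $q'\ell$ for some integer $q\le q'<2q$. A *class* consists of the cells of one strip that lie in the same row and whose columns are congruent modulo $\ell$. A class contains only flat cells or only jump cells.

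There is an image $g$ with values in $\{0,1,\dots,12q\ell\}$, constant on regions and zero on $R_0$, such that

$$\text{on each class of jump cells, the vectors }\nabla g\text{ are nonzero and pairwise distinct.}\tag{7}$$

To see this, select in each such class one of the two differences that joins distinct regions. Require its values to be nonzero and pairwise distinct. Neighbouring regions are never horizontal translates of each other. So every region other than $R_0$ that occurs in a requirement has coefficient $\pm1$ there. Such a region meets fewer than $6\ell$ cells, and thus occurs in fewer than $12q\ell$ requirements. Assign the values one region at a time. Each requirement excludes at most one value for the last of its regions, so a choice always remains.

Finally, set

$$T=\frac{\Lambda}{40q\ell},\qquad u^0=Tg+\Lambda\mathbf 1_{\rm bg},\qquad u^*=Tg+\Lambda k.$$

Then $0\le u^0\le\Lambda$ and $Hu^0=Hu^*$, while $\|u^*\|_\infty\ge\Lambda(\lambda^h-1)$. The image $u^*$ has zero gradient on the flat cells of row $-1$, and $u^0$ does not. This is why the penalty prefers $u^*$. The term $Tg$ will prevent any other image from doing better.

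### 3.2 Exact Data

Given $\rho>0$ and an image $u$, let

- $n_1$ be the number of pixels in the rows $-2h-2,\dots,1$ with $|H(u-u^*)|>\rho$;
- $n_2$ be the number of flat cells with $|\nabla u|\ge D$;
- $n_3$ be the number of jump cells with $|\nabla u|<D$.

Put $\nu(u)=M/(2q\ell)$ if $\|u\|_\infty<\Lambda\lambda^h/4$, and $\nu(u)=0$ otherwise. In the spirit of Peierls' argument [8], the next lemma charges every possible saving in the penalty to a more expensive defect.

**Lemma 1** *There is a constant $C_0$ such that, if $\Lambda\ge C_0(D+\rho)$, then every image $u$ satisfies*

$$n_3+\nu(u)\le5q\ell\,n_1+\tfrac14n_2.$$

*Proof* Put $\theta=D+\rho$, $r=H(u-u^*)$ and $w=u-Tg$. Then $Hw=\Lambda\mathbf 1_{\rm bg}+r$, and $\nabla w=\nabla u$ on flat cells. We take $C_0$ so large that $D$ and each term $O(\theta)$ below are at most $T/(8\ell)$ in modulus. Fix a strip, and let $n_1,n_2,n_3$ count within this strip only. We consider the rows of cells $-2h-2,\dots,0$, which contain all jump cells.

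*Step 1: single rows.* Call the row of cells $j$ *quiet* if $|r|\le\rho$ on the strip in the pixel rows $j$ and $j+1$. By (2), $w$ is then $\ell$-periodic up to $O(\theta)$ on these two pixel rows, across the strip and the next column. So $\nabla w$ is constant up to $O(\theta)$ on each class of row $j$. By (7), each class of jump cells in this row contains at most one cell with $|\nabla u|<D$. A quiet row therefore contributes at most $\ell$ to $n_3$. At most $2n_1$ rows are not quiet, and together they contribute at most $4q\ell n_1$.

Call a row *sound* if it is quiet and each of its flat classes contains a cell with $|\nabla u|<D$. In a sound row, $\nabla w=O(\theta)$ on all flat cells. The number $n$ of unsound rows satisfies

$$n\le2n_1+n_2/q.\tag{8}$$

*Step 2: consecutive layers.* Let $z_p$ be the value of $w$ at a fixed pixel of layer $p$ in the strip that is not a spike. Suppose both rows of layer $p$ are sound. The strip contains a whole block, so Step 1 gives $w=z_p+O(\theta)$ on the blocks of this layer, including their caps. Since $Hw=O(\theta)$ on the layer, $w=-\lambda z_p+O(\theta)$ at its spikes. Similarly, if row $0$ is sound, then $w=\Lambda+O(\theta)$ on row $0$.

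Call layer $p\ge2$ *regular* if the four rows of the layers $p$ and $p-1$ are sound. Call layer $1$ regular if its two rows and row $0$ are sound. For regular layers we obtain

$$z_1=\Lambda+O(\theta),\qquad z_p=-\lambda z_{p-1}+O(\theta)\quad(p\ge2).\tag{9}$$

Moreover, on the cells of a regular layer $p$,

$$\nabla u=T\nabla g+z_p(-\lambda)^{1-p}\nabla k+O(\theta).$$

On jump cells, $1\le|\nabla g|\le17q\ell$. By (6), a regular layer can thus contribute to $n_3$ only if

$$\frac T{4\ell}\le|z_p|\le18q\ell T.\tag{10}$$

If layer $p\ge2$ is regular and $|z_{p-1}|\ge T/(4\ell)$, then (9) gives $|z_p|\ge\frac32|z_{p-1}|$. Hence in any run of consecutive regular layers, at most $m_0$ satisfy (10).

*Step 3: the case $n=0$.* All layers are regular. Since $\lambda\ge2$, summing the errors in (9) gives

$$|z_p|\ge\lambda^{p-1}(\Lambda-O(\theta))\ge\lambda^{p-1}\Lambda/2.$$

As $\Lambda/2=20q\ell T$, no layer satisfies (10).

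The only jump cells outside the layers lie in row $-2h-1$. On this pixel row $u=\Lambda+O(\theta)$, because row $-2h-2$ is sound. On the row above it, $|u|\ge2\Lambda-\Lambda/3-O(\theta)$, because $h\ge3$ and $Tg\le\Lambda/3$. So these cells have $|\nabla u|\ge D$, and $n_3=0$. The spikes of layer $h$ also show that $\|u\|_\infty\ge\Lambda\lambda^h/4$.

*Step 4: the case $n\ge1$.* At most $2n$ layers are not regular, and the regular ones form at most $3n$ runs. Including row $-2h-1$, at most $2(2n+3nm_0)+1\le11m_0n$ rows contribute to $n_3$. By Step 1, (5) and (8),

$$n_3+1\le12\ell m_0n+4q\ell n_1\le\tfrac q4n+4q\ell n_1\le5q\ell n_1+\tfrac14n_2.$$

Now sum over the strips, of which there are at least $M/(2q\ell)$. If $\nu(u)>0$, Step 3 shows that every strip falls under Step 4. This proves the lemma. □

We convert this count into a bound on the penalty. Write

$$S(v)=\sum_{\text{flat cells}}\phi(|\nabla v|).$$

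Let $\bar u$ be constant on regions, and let $u=\bar u+v$. Then $\Phi(\nabla u)-\Phi(\nabla\bar u)\ge S(v)-\phi_\infty n_3$ and $\phi_\infty n_2\le S(v)$. Under the hypothesis of Lemma 1, it follows that

$$\Phi(\nabla u)-\Phi(\nabla\bar u)\ge\tfrac34S(v)+\phi_\infty\nu(u)-5q\ell\,\phi_\infty n_1.\tag{11}$$

**Proposition 1** *Let $\phi$ be saturating, $A=BH_\ell$ with $B$ invertible, and $f=Au^0$. If $\Lambda\ge C\big(D+\|B^{-1}\|\sqrt{\phi_\infty/\mu}\big)$ with $C$ sufficiently large, then $u^*$ is the unique global minimizer of (1).*

*Proof* Take $\rho^2=20q\ell\|B^{-1}\|^2\phi_\infty/\mu$ and $u=u^*+v$. Then $n_1\le\|B^{-1}\|^2\|Av\|_F^2/\rho^2$. Since $Au^*=f$, inequality (11) gives

$$F(u)-F(u^*)\ge\frac\mu4\|Av\|_F^2+\frac34S(v).$$

If the right side vanishes, then $Hv=0$ and $v$ is constant on regions. So $v=0$ on $R_0$, and hence at the spikes of layer $1$. These include the caps of layer $2$. Continuing layer by layer gives $v=0$. □

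### 3.3 Noisy Data

Images with $\nu(u)>0$ lose an amount of order $M$ in (11), while the energy of the noise can be of order $MN$. A direct perturbation argument is therefore not enough. We decompose the noise instead.

**Lemma 2** *Let $h=\lfloor N/2\rfloor-2$. Every image $\eta$ can be written as*

$$\eta=Hv^0+\nabla_x^*\psi+\eta',\qquad\|v^0\|_\infty+\|\psi\|_\infty+\|\eta'\|_\infty\le C\|\eta\|_\infty.$$

*Here $v^0$ is constant on regions, $\psi$ is supported on the blocks of the layers $2,\dots,h$ and has zero sum on each of them, and $\eta'$ is supported on at most nine rows.*

*Proof* Continue the layers over a whole torus $\mathbb Z_M\times\mathbb Z_{N'}$, where $N'\ge N$ is a multiple of $2\ell$. This torus is partitioned into blocks and single upper-row spikes. Let $\Pi$ be the orthogonal projection that averages over each part, and put

$$\mathcal L=H\Pi+\nabla_x^*(I-\Pi).$$

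We claim that $c\|z\|_F\le\|\mathcal Lz\|_F\le2\|z\|_F$ for all $z$.

Write $v=\Pi z$ and $\psi=z-v$. The partition is invariant under a horizontal shift by $\ell$. By (2), $\nabla_xHv$ is constant on its parts, so $\langle Hv,\nabla_x^*\psi\rangle=0$. Thus

$$\|\mathcal Lz\|_F^2=\|Hv\|_F^2+\|\nabla_x\psi\|_F^2,$$

which gives the upper bound.

For a block $P$, let $P'$ be the block whose cap is the spike just to the left of the lower row of $P$. The map $P\mapsto P'$ is a permutation of the blocks. Let $y_P$ be the value of $v$ on $P$. At that spike, $\ell Hv=\lambda y_P+y_{P'}$. Therefore $\ell\|Hv\|_F\ge(\lambda-1)\|y\|_2\ge\|y\|_2$. At the upper-row spike above it, $v=\ell Hv-\lambda y_P$. It follows that $\|v\|_F\le C\|Hv\|_F$.

Next, $\psi$ vanishes at the upper-row spikes, so its norm on the upper rows is at most $C\|\nabla_x\psi\|_F$. Let $y_P$ now denote its value at the cap of $P$. On the lower row of $P$, $\psi$ differs from $y_{P'}$ by a sum of fewer than $\ell$ nearby horizontal differences. The sum of $\psi$ over $P$ is zero, so

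$$\|(\lambda y_{P'}+y_P)_P\|_2\le C\|\nabla_x\psi\|_F.$$

As before, this bounds $\|y\|_2$, and hence $\|\psi\|_F\le C\|\nabla_x\psi\|_F$. The claim follows.

We pass to the maximum norm by the usual argument for band matrices [3]. We have

$$\mathcal L^{-1}=\frac14\sum_{n\ge0}\Big(I-\frac14\mathcal L^*\mathcal L\Big)^n\mathcal L^*.$$

The $n$th term has spectral norm at most $2(1-c^2/4)^n$. Since $\mathcal L$ only couples pixels at bounded distance, each row of this term has $O((n+1)^2)$ nonzero entries. Its absolute row sums are therefore $O((n+1)(1-c^2/4)^n)$. Hence $\|\mathcal L^{-1}z\|_\infty\le C\|z\|_\infty$.

Copy $\eta$ on the layers $1,\dots,h$ to the new torus and extend it by zero. Applying $\mathcal L^{-1}$, we write this extension as $H\tilde v+\nabla_x^*\tilde\psi$ with $\Pi\tilde v=\tilde v$ and $\Pi\tilde\psi=0$. On the original torus, let $v^0$ and $\psi$ equal $\tilde v$ and $\tilde\psi$ on the blocks and upper-row spikes of the layers $2,\dots,h$, and zero elsewhere. The operators $H$ and $\nabla_x^*$ act within rows. So the remainder $\eta'$ vanishes on the layers $2,\dots,h-1$, which leaves $N-2h+4\le9$ rows. □

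*Proof (of Theorem 3)* Take $h=\lfloor N/2\rfloor-2$, $\rho^2=80q\ell\phi_\infty/\mu$ and $\delta=\|\eta\|_\infty$. By (4), $\delta^2\le c^2\phi_\infty/\mu$. Decompose $\eta$ by Lemma 2, put $\bar u=u^*+v^0$, and write $u=\bar u+v$.

For small $c$ we have $\|Hv^0\|_\infty\le\rho/2$, so $n_1\le4\|Hv\|_F^2/\rho^2$. Since $Hu-f=Hv-\nabla_x^*\psi-\eta'$, inequality (11) gives

$$F(u)-F(\bar u)\ge\frac\mu4\|Hv\|_F^2+\frac34S(v)+\phi_\infty\nu(u)-\mu\langle\psi,\nabla_xHv\rangle-\mu\langle\eta',Hv\rangle.\tag{12}$$

The last term satisfies

$$\mu|\langle\eta',Hv\rangle|\le\frac\mu8\|Hv\|_F^2+2\mu\|\eta'\|_F^2\le\frac\mu8\|Hv\|_F^2+O(\mu\delta^2M).\tag{13}$$

Let $X_P$ be the contribution of a block $P$ to $\langle\psi,\nabla_xHv\rangle$. We bound it in two ways. Directly, $X_P=O(\delta r_P)$, where $r_P$ is the maximum of $|Hv|$ on $P$ and $P+(1,0)$. By (2) and the zero sum of $\psi$ on $P$, also $X_P=O(\delta d_P)$, where $d_P$ is the maximum of $|\nabla v|$ on the flat cells of $P$ and $P+(\ell,0)$.

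Distinguishing $r_P\ge D$ from $r_P<D$, and then using the concavity of $\phi$, we get

$$\min\{r_P,d_P\}\le\frac{r_P^2}D+\min\{d_P,D\}\le\frac{r_P^2}D+\frac D{\phi_\infty}\phi(d_P).$$

Each pixel and each cell is used for at most two blocks. For small $c$, condition (4) therefore gives

$$\mu|\langle\psi,\nabla_xHv\rangle|\le O(\delta)\Big(\frac\mu D\|Hv\|_F^2+\frac{\mu D}{\phi_\infty}S(v)\Big)\le\frac\mu8\|Hv\|_F^2+\frac34S(v).\tag{14}$$

Suppose that $\|u\|_\infty<\Lambda\lambda^h/4$. Combining (12)–(14) and decreasing $c$ once more, we find

$$F(u)-\min F\ge F(u)-F(\bar u)\ge\Big(\frac1{2q\ell}-O(c^2)\Big)\phi_\infty M\ge c\,\phi_\infty M.$$

This is the assertion of the theorem. □

## 4 Further Examples

The same images give lower bounds in three other settings. Here the contrast $\Lambda$ is allowed to depend on the image size.

**Example 1** Consider a motion blur of any fixed length $n$ and a saturating penalty. Put $\ell=\gcd(n,M)$ and $H_1=I$. Then $H_n=BH_\ell$, where $B$ averages the shifts by $0,\ell,\dots,n-\ell$.

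The singular value of $B$ at frequency $t$ is $1$ if $\ell t/M$ is an integer. Otherwise $nt/M$ is not an integer either, and the singular value is $(\ell/n)|\sin(\pi nt/M)/\sin(\pi\ell t/M)|$. Hence $\|B^{-1}\|\le nM$.

If $\gcd(n,M)\le2$, some minimizer is polynomially bounded, by invertibility or by Theorem 2. If $\gcd(n,M)\ge3$ and $M$ is large, Proposition 1 gives data of size $O(M)$ whose unique minimizer is exponentially large in $N$.

**Example 2** Consider the $\ell\times m$ box blur, $(Au)_{i,j}=\frac1m\sum_{t=0}^{m-1}(H_\ell u)_{i,j+t}$. Its vertical factor may be singular, so Proposition 1 does not apply directly.

**Proposition 2** *Let $\phi$ be saturating, $\ell\ge3$, $m\ge2$, $\ell\mid M$ and $M\ge q\ell$. There are $c,C>0$, depending only on $\ell$ and $m$, such that the following holds for this box blur. If $N\ge C$, $h=\lfloor cN\rfloor$ and $\Lambda\ge C\big(D+N\sqrt{\phi_\infty/\mu}\big)$, then $u^*$ is the unique global minimizer for $f=Au^0$.*

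*Proof* Write $u=u^*+v$ and $r=Hv$, and let $\varepsilon_i$ be the Euclidean norm of column $i$ of $Av$. For $c\le1/4$ and large $N$, the background contains at least $N/(4m)$ disjoint groups of $m$ consecutive rows. Call a group *clean for $i$* if $|\nabla v|<D$ on all cells contained in it in the columns $i,\dots,i+\ell-1$.

On a clean group, $r_{i,\cdot}$ varies by at most $mD$ and its mean has modulus at most $\varepsilon_i$. The identity

$$r_{i,j+m}-r_{i,j}=m\big((Av)_{i,j+1}-(Av)_{i,j}\big)\tag{15}$$

then gives $|r_{i,j}|\le mD+2m\sqrt N\,\varepsilon_i$ for all $j$.

Take $\rho=mD+2mN\sqrt{\phi_\infty/\mu}$. Column $i$ can contribute to $n_1$ only if $\varepsilon_i^2>N\phi_\infty/\mu$ or no group is clean for $i$. At most $4m\ell n_2/N$ columns have no clean group. Therefore

$$\phi_\infty n_1\le\frac{2h+4}N\big(\mu\|Av\|_F^2+4m\ell\,S(v)\big).$$

For small $c$ and large $N$, inequality (11) yields $F(u)-F(u^*)\ge\frac\mu4\|Av\|_F^2+\frac12S(v)$.

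If the right side vanishes, then $Av=0$ and $v$ is constant on regions. So $r=0$ on the background, and everywhere by (15). As in Proposition 1, $v=0$. □

**Example 3** Let $\phi$ be bounded but not saturating. With $c$ from Theorem 3, choose $D$ so that

$$N\big(\sup\phi-\phi(D)\big)<c\,\phi(D).$$

The penalty $\tilde\phi=\min\{\phi,\phi(D)\}$ is concave and saturating. Its functional satisfies $\tilde F\le F<\tilde F+c\,\phi(D)M$. Hence Theorem 3, applied to $\tilde\phi$, gives the same lower bound for every global minimizer of $F$. A contrast of order $\log N$ suffices for $\phi(t)=1-e^{-t}$, and one of order $N$ for $\phi(t)=t/(1+t)$.

## 5 Conclusion

For a horizontal motion blur, coercive and saturating concave penalties both admit global minimizers, but these can differ enormously in size. With a coercive penalty, bounded data give minimizers bounded independently of the image size. With MCP, $\ell\ge3$ and a large fixed contrast, the worst-case size of the smallest minimizer on $N\times N$ images with $\ell\mid N$ lies between $(\ell-1)^{N/2-O(1)}$ and $\ell^{N+O(\log N)}$. The lower bound persists under uniformly small noise.

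The exact base of the exponential remains open. Our constants are large and have not been optimized. The lower bound is a worst-case statement, and it does not cover the oblique blurs and test images used in [13].
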